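# Maximizing Gains From Trade With Two Sellers Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing the gains from trade in a double auction for identical goods, using a deterministic mechanism that is dominant-strategy incentive compatible and strongly budget-balanced. Babaioff, Frey and Nisan showed that, for correlated values, a near-optimal mechanism cannot be learned from samples. We show that with two sellers it cannot be found even when the distribution is known exactly. For a fixed number of buyers and distributions supported on a fixed number of rational points, approximating the optimum within an additive constant is undecidable. For one such distribution, *no near-optimal mechanism is computable at all*. In contrast, an optimal mechanism can be computed if there is only one seller, if budget balance is relaxed to allow a surplus, or if it is strengthened to hold in each trade separately.

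## 1 Introduction

A market for identical goods is among the most basic settings of mechanism design. Each agent's private information is a single number, and the efficient allocation is found by sorting. Efficiency cannot in general be implemented without a subsidy [MS83], so a designer who knows the distribution of values looks for the best mechanism that balances its budget. Following Babaioff, Frey and Nisan [BFN24], we study this problem for the following class.

**Definition 1.1.** A mechanism is *simple* if it is deterministic, dominant-strategy incentive compatible (DSIC), ex-post individually rational (IR), normalized (non-traders make no transfers), and strongly budget-balanced (the buyers' total payment always equals the sellers' total receipts).

We write $\mathrm{OPT}(\mathcal D)$ for the highest expected gains from trade (GFT) of a simple mechanism on a distribution $\mathcal D$ of value profiles.

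### Starting point: a single seller

With one seller and one buyer, the simple mechanisms are the posted prices [HR87]. With one seller and two buyers, [BFN24] work with a pair of price functions. For independent values they optimize this pair over an explicitly given finite distribution, and they learn by applying that algorithm to a sample. For correlated values they prove that no number of samples suffices. They ask how simple mechanisms can be characterized and optimized in larger markets.

Their impossibility result is about missing information: it uses distributions whose support is much larger than the sample. Suppose instead that the designer is handed the entire distribution, as a finite list of profiles. Can a good mechanism be found, given unlimited time?

### Two sellers: a negative result

**Theorem 1.** *There are constants $n_0$, $K$ and $c>0$ such that the following holds in every market with at least two sellers and at least $n_0$ buyers. Consider distributions $\mathcal D$ on at most $K$ profiles, with rational probabilities and rational values in $[0,1]$. Given $\mathcal D$ and a rational $\tau$, no algorithm distinguishes*
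$$\mathrm{OPT}(\mathcal D)\ge\tau\qquad\text{from}\qquad \mathrm{OPT}(\mathcal D)\le\tau-c .$$

This leaves open the possibility that every distribution has a good mechanism with a finite description, which we merely cannot find. Our second result excludes any description that can be run.

**Theorem 2.** *In each of these markets there is one such distribution $\mathcal D$ on which every simple mechanism whose allocation rule is computable on rational bids has GFT at most $\mathrm{OPT}(\mathcal D)-c$.*

Thus no characterization of simple mechanisms for general double auctions can lead to a general optimization algorithm. Also, no learner that outputs a program can succeed on $\mathcal D$, although its support has constant size. Since the GFT is bounded, both theorems also exclude multiplicative approximation schemes.

As in [BFN24], a mechanism must be simple at all bids, including those outside the support. The proof shows that finitely many profiles can control what happens at infinitely many others. It has three ingredients.

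1. A trading buyer who raises his bid keeps his price, and exact balance passes that price to his partner. Using this twice, we force prices on a whole square of bids of two buyers.
2. We make the two sellers' total receipts equal across several bids of the first seller. This imposes linear equations on the buyers' prices.
3. A critical value compares a bid with a price. Equations and comparisons together run a counter machine, whose $n$-th configuration is stored in the prices quoted against bids in an interval of length $2^{-n-1}$.

For the converse, we extend every infinite computation to a mechanism that is exactly balanced at every profile.

### Where computation is possible

Call a simple mechanism *pairwise balanced* if, at every profile, the trading buyers can be matched to the trading sellers so that matched agents have equal prices. With one seller this is automatic. With two sellers, a simple mechanism may let one trade subsidize the other.

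**Theorem 3.** *There are algorithms that, given any market and any finitely supported rational distribution, compute a GFT-maximizing mechanism among*

1. *the pairwise balanced mechanisms, and hence among all simple mechanisms if there is only one seller or only one buyer;*
2. *the mechanisms that satisfy Definition 1.1 except that a budget surplus is allowed.*

So the number of sellers in Theorem 1 is the smallest possible, and strong budget balance lies between two notions for which the problem is solvable.

### Open Problems

Our distributions are correlated. We do not know whether the optimum is computable for independent values. Our $n_0$ is large and our $c$ is small, since both depend on a universal machine. It would be interesting to find the smallest undecidable market, starting with two sellers and two buyers, and the best approximation ratio that an algorithm can achieve.

### 1.1 Additional related work

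The closest hardness result is by Papadimitriou and Pierrakos [PP11], who show that revenue-optimal deterministic auctions for three correlated bidders are NP-hard to compute. We borrow their view of a mechanism as an arrangement of axis-parallel lines. Other hardness results concern explicit finite type spaces [CS02] and multiple items [DDT14]. Conitzer [Con26] asks about the complexity of deterministic budget-balanced design on finite type spaces. All of these problems are decidable. We know of no earlier undecidability result for double auctions.

Truthful double auctions with approximation guarantees appear in [McA92, SHA16]. Pairwise balance is the direct-trade condition of [CGK+20]. For bilateral trade, [BNS26] compare weak and strong budget balance, and [SLW26] study learning Bayesian mechanisms.

Simulating machines by piecewise affine maps is a standard idea [KCG94]. The passage from Theorem 1 to Theorem 2 parallels the construction of tile sets that have only uncomputable tilings [Han74, Mye74].

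## 2 Model and Notation

There are $N$ agents. Each seller owns one item, each buyer wants one, and all items are identical. A mechanism maps each bid profile $\mathbf b\in\mathbb R_{\ge0}^N$ to a set of *traders*, containing equally many buyers and sellers, and to a price for each trader. A *better* bid is a higher one for a buyer and a lower one for a seller.

### 2.1 Simple Mechanisms

We use the standard characterization by critical values [Mye81].

**Proposition 1.** *A deterministic normalized mechanism is DSIC and ex-post IR if and only if the following holds for each agent and all fixed bids of the others. Either the agent never trades, or there is a price $p$ such that he trades at every bid strictly better than $p$, trades at no bid strictly worse than $p$, and has price $p$ whenever he trades.*

In particular, a trader keeps trading at the same price if he alone improves his bid, or moves it anywhere strictly better than his price. We say that he *persists*.

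**Lemma 2.1.** *Given simple mechanisms no two of which trade at the same profile, the mechanism that executes all their trades is simple.*

*Proof.* An agent cannot trade in two of them against the same bids of the others, since he would then trade in both at the better of his two bids. Apply Proposition 1. ∎

### 2.2 Gains From Trade

The GFT at a profile is the total value of the trading buyers minus the total value of the trading sellers. The GFT on $\mathcal D$ is its expectation under truthful bidding. Scaling all bids and prices preserves simplicity, so we work with larger numbers and divide by $1000$ at the end.

## 3 From Programs to Threshold Systems

In this section we express computation using only linear inequalities and critical values.

### 3.1 Programs

A *program* has two counters $k_1,k_2\in\mathbb N$ and finitely many states. Each state $q$ has:

- a condition, which is one of *true*, *false*, $k_i=0$, or $k_i>0$;
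- increments $\Delta_1(q),\Delta_2(q)\in\{-1,0,1\}$, where $\Delta_i(q)=-1$ only if the condition is $k_i>0$;
- two successors $\mathrm{next}(q,0)$ and $\mathrm{next}(q,1)$.

A *run* on input $k$ is an **infinite** sequence of configurations that starts in the initial state with counters $(k,0)$. Each configuration satisfies the condition of its state. The next one is obtained by adding the increments and choosing a successor.

**Lemma 3.1.** *There is a program for which it is undecidable whether it has a run on input $k$. There is also a program that has a run on input $0$ but no computable run.*

*Proof.* Two-counter machines simulate Turing machines, and some fixed two-counter machine has an undecidable halting problem on inputs $(k,0)$ [Min67, Ch. 14]. Replace each zero test by a choice between two states that assert its two outcomes, and give the halting state the condition *false*. Then a run exists exactly when the machine does not halt.

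For the second claim, take a decidable infinite binary tree with no computable infinite path [Kle52]. The program repeatedly chooses a bit, and halts if the string chosen so far is outside the tree. ∎

### 3.2 Threshold Systems

**Definition 3.2.** A *threshold system* has finitely many unknown real functions on $\square=[1,2]^2$, and finitely many rational linear inequalities among their values at a common point $(x,y)$. Each inequality is required on all of $\square$ or on one of the segments $\{x=2\}$, $\{y=2\}$, $\{x=7/4\}$. Some unknowns are designated as *$y$-gates* or *$x$-gates*.

Functions that satisfy the inequalities form a *strong solution* if they take values in $[0,2]$, every $y$-gate has the form $\theta(x)\mathbb 1\{y\ge\theta(x)\}$, and every $x$-gate has the form $\theta(y)\mathbb 1\{x\ge\theta(y)\}$, with $\theta$ valued in $[0,2]$.

They form a *weak solution* if, whenever a gate of either kind has $g(x,y)=\theta>0$, at least one of the following holds:

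- **(Y)** $\theta\le y$, and $g(x,y')=\theta$ for all $y'\in[1,2]$ with $y'\ge y$ or $y'>\theta$;
- **(X)** $\theta\le x$, and $g(x',y)=\theta$ for all $x'\in[1,2]$ with $x'\ge x$ or $x'>\theta$.

**Lemma 3.3.** *From a program and an input one can compute a threshold system such that every run yields a strong solution, and every weak solution yields a run.*

*Proof.* The *code* of a configuration at time $n$ is the vector $((e_q)_q,d,A_1,A_2)$, where $(e_q)_q$ is the indicator vector of the state, $d=2^{-n-1}$, and $A_i=2^{-k_i}$. A step from state $q$ with choice $\epsilon$ acts on codes by an affine map $\Phi_{q,\epsilon}$. This map writes the indicator of $\mathrm{next}(q,\epsilon)$, halves $d$, and multiplies $A_i$ by $2^{-\Delta_i(q)}$.

The $y$-gates are the coordinates of a vector $F=((e_q)_q,d,A_1,A_2)$ and four more unknowns $C,g_1,g_2,g_3$. The $x$-gates are primed copies of these. Write $e=\sum_qe_q$, $D_0=g_3$ and $D_1=2C-g_3$. We impose:

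- **(S1)** All $y$-gates are nonnegative and vanish on $\{x=2\}$. The coordinates of $F$ are at most $1$, and $e/2\le C\le1$.
- **(S2)** On $\{y=2\}$ we have $g_1=e+d/2$, $g_2=e+d$ and $g_3=2C$.
- **(S3)** If the condition of $q$ is *false*, $k_i=0$ or $k_i>0$, then respectively $e_q\le0$, $A_i\ge e_q$ or $A_i\le1-e_q/2$.
- **(S4)** For all $q$ and $\epsilon$,
$$\|F'-\Phi_{q,\epsilon}(F)\|_\infty\le2\big[(1-e_q)+(e+d/2-g_1)+g_2+D_\epsilon\big].$$

We also impose the mirror images of (S1)–(S4), exchanging $x$ with $y$ and primed with unprimed unknowns. Finally:

- **(S5)** On $\{x=7/4\}$, $F$ is the code of the initial configuration.

*From a run to a strong solution.* Let $I_n=[1+2^{-n-1},1+2^{-n})$. For $x\in I_n$, let $F$ be the code at time $n$. Let $C=1$ if the choice at time $n$ is $0$, and $C=1/2$ otherwise. For $x\in\{1,2\}$, let $F=0$ and $C=0$. Give $g_1,g_2,g_3$ the thresholds in (S2). Define the primed unknowns in the same way from $y$.

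All constraints except (S4) and its mirror image are immediate. In (S4), the left side is at most $2$, and each of the four bracketed terms is either $0$ or at least $1$. All four vanish only if $x\in I_n$ for some $n$, $y\in I_{n+1}$, and $(q,\epsilon)$ are the state and choice at time $n$. In that case the left side is $0$.

*From a weak solution to a run.* For a $y$-gate $g$, (S1) excludes alternative (X). Put $\theta(x)=g(x,2)$. By (Y), $g(x,y)\in\{0,\theta(x)\}$, with value $\theta(x)$ if $y>\theta(x)$ and value $0$ if $y<\theta(x)$. In particular, $F$ and $C$ do not depend on $y$ when $y>1$. The symmetric statements hold for $x$-gates.

Let $x_n=1+3\cdot2^{-n-2}$, so that $x_0=7/4$. Suppose $F(x_n,\cdot)$ is the code of a configuration at time $n$, with state $q$. By (S3), the condition of $q$ holds. Since $1+d/2<x_{n+1}<1+d$, the first three bracketed terms of (S4) vanish at $(x_n,x_{n+1})$. Choose $\epsilon=0$ if $g_3(x_n,x_{n+1})=0$, and $\epsilon=1$ otherwise. Then $D_\epsilon=0$, so $F'(\cdot,x_{n+1})$ is the code of the next configuration.

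The mirror constraints at $(x_{n+2},x_{n+1})$ give the following step. Starting from (S5), induction gives a run. ∎

### 3.3 The Additive Form

Our market will implement only additions and lower bounds. The following routine lemma is proved in Appendix A.

**Lemma 3.4.** *From a threshold system one can compute finitely many* variables *(unknown functions on $\square$), equations $\xi+\eta=\zeta$ required on $\square$, and bounds $\xi\ge\lambda$, with the following properties.*

1. *Each variable has one* global *bound, required on $\square$, with $\lambda\in[-4,1]$. It has at most one* local *bound, required on one of the three segments, with a strictly larger $\lambda\le1$.*
2. *Every solution determines functions that satisfy the inequalities of the system. A designated variable $\xi_*$ then equals $-4$, and for each gate $g$ a designated variable $\xi_g$ equals $g/2-4$.*
3. *Every strong solution arises in this way from variables valued in $[-4,1]$.*

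*For the systems of a fixed program, the input affects only the constants in two local bounds.*

## 4 The Market and the Distribution

In this section we turn a system in additive form into a finite distribution. The sellers are $s$ and $r$. The buyers are $X,Y,U,V,T,W_1,W_2,W_3$, together with a set of *fillers* whose number is fixed in Section 6.1. A point $(x,y)\in\square$ corresponds to the bids $b_X=92+x$ and $b_Y=92+y$.

### 4.1 The Grid

The bids of $U$ and $V$ select a *node* of a grid. The columns are $0,1,2$, and one further column for each variable. The rows are $0$ and a list of pairs $(i,i')$: one for each equation, one for each gate, and one *reference pair*, whose first row we call $i^*$.

Every node has a label. Row $0$ and column $0$ are labeled $0$. The other nodes in the column of a variable are labeled by that variable. The remaining labels are:

| pair of rows | $(i,1)$ | $(i,2)$ | $(i',1)$ | $(i',2)$ |
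|---|---|---|---|---|
| equation $\xi+\eta=\zeta$ | $\zeta$ | $\xi$ | $\eta$ | $0$ |
| gate $g$ | $g-8$ | $\xi_g$ | $\xi_g$ | $0$ |
| reference | $-8$ | $\xi_*$ | $\xi_*$ | $0$ |

The nodes labeled $g-8$ or $-8$ are *special*, and all others are *ordinary*. A node labeled by a variable inherits its bounds. A node labeled $0$ has the global bound $\lambda=0$. Special nodes have no bounds.

Row $i$ corresponds to a bid $u_i$ of $U$, and column $j$ to a bid $v_j$ of $V$. Set $u_0=v_0=100$. Choose the other bids as distinct rationals in $[101,102)$, with $u_i>u_{i'}$ in each pair, $u_{i^*}$ the largest row bid, and $v_1>v_2$.

The *patterns* are the following sets of nodes.

- **(P1)** Row $0$ and, separately, column $0$.
- **(P2)** For each variable, all nonzero rows times the two columns consisting of $0$ and the variable's column.
- **(P3)** For each ordinary node $(i,j)$ with $i\ne0$ and $j\in\{1,2\}$, the rectangle $\{0,i\}\times\{j,j'\}$. Here $j'$ is the column of the node's label, with $j'=0$ for the label $0$.
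- **(P4)** For each pair of rows, $\{i,i'\}\times\{1,2\}$.
- **(P5)** For each gate, with first row $i$, the set $\{(0,0),(i,0),(i^*,0),(i,1),(i^*,1)\}$.

Give each pattern $\pi$ its own rational number $\sigma_\pi\in(0,10)$, to serve as a bid of $s$. Let $\Sigma(\nu)=\{\sigma_\pi:\nu\in\pi\}$. This set is nonempty for every node $\nu$.

A profile is *standard at $\nu=(i,j)$* if $b_U=u_i$, $b_V=v_j$, $b_T=92$, each $W_h$ bids $90$, and each filler bids $80$.

### 4.2 Curtains

**Definition 4.1.** A *$Y$-curtain* consists of a node $\nu$, a number $\omega\in\{120,170\}$, a finite set $\Sigma\subset(0,40)$, and a set $J$ equal to $[93,\infty)$, $[94,\infty)$ or $\{93.75\}$. A mechanism *obeys* the curtain if $Y$ trades at price $90$ at every standard profile at $\nu$ with
$$b_r=\omega,\qquad b_s\in\Sigma,\qquad b_X\in J\cap[93,94],\qquad b_Y\ge90 .$$
An *$X$-curtain* is defined by exchanging $X$ and $Y$.

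At each node $\nu$ we use the following curtains.

- With $\omega=170$: an $X$-curtain and a $Y$-curtain, both with $\Sigma=\Sigma(\nu)$ and $J=[93,\infty)$.
- With $\omega=120$: one curtain with $\Sigma=\{30+\lambda\}$ for each bound $\lambda$ of $\nu$.
  - A local bound on $\{x=2\}$ or $\{x=7/4\}$ uses a $Y$-curtain with $J=[94,\infty)$ or $\{93.75\}$, respectively.
  - A local bound on $\{y=2\}$ uses an $X$-curtain with $J=[94,\infty)$.
  - The global bound uses $J=[93,\infty)$ and an orientation not taken by the local bound.

Thus each pair $(\nu,\omega)$ has at most one curtain of each orientation.

### 4.3 Tests

A *test* is a profile with a designated buyer, its *winner*. A mechanism *passes* the test if the winner and $s$ are the only traders there. The *cap* for buyer $j$ at a profile is the test with winner $j$ obtained by changing $b_j$ to $104$ and $b_s$ to $103$.

Let $G=\{U,V,T,W_1,W_2,W_3\}$. Each $Y$-curtain contributes the tests below, and each $X$-curtain contributes the symmetric ones. Unless stated otherwise, the profile is standard at $\nu$, with $b_r=\omega$ and $b_Y=90$.

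- **(T1)** $b_X=90.5$ and $b_s=90$, with winner $X$.
- **(T2)** For each $\sigma\in\Sigma$: $b_X=91$ and $b_s=\sigma$, with winner $T$.
- **(T3)** If $J=[\theta,\infty)$, then for each $j\in G$: $b_X=\theta$, $b_j=102$ and $b_s=91$, with winner $X$.
- **(T4)** At each test above, the caps for all buyers who outbid the winner. If $J=\{93.75\}$, also the caps for all $j\in G$ at $b_X=93.75$.

Let $m$ be the number of tests of types (T1)–(T3). Give each of them weight $1$, and give each cap weight $200m$. Let $\Lambda$ be the total weight and $\mathcal D$ the resulting distribution. Let $\tau$ be the expectation of the winner's bid minus $b_s$.

**Lemma 4.2.** *Suppose that $b_r\ge120$ and all buyers bid at most $104$. In a simple mechanism:*

1. *if anyone trades, then $s$ trades;*
2. *if $s$ trades at a price of at least $90$, then exactly one buyer trades, and he pays her price.*

*Proof.* One buyer cannot pay $120$, and two buyers cannot pay $90+120$. ∎

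**Lemma 4.3.** *A simple mechanism that passes all tests has GFT $\tau$ on $\mathcal D$. Every other simple mechanism has GFT at most $\tau-1/(2\Lambda)$.*

*Proof.* At a cap, passing gives GFT $1$ and every other outcome gives at most $0$. Failing a cap therefore costs at least $200m$ in weighted GFT, while the other tests can return at most $104m$.

Now suppose all caps are passed. A capped buyer cannot trade at the test from which his cap came. If he did, he would persist at bid $104$ with a price of at most $102$. But there the price of $s$ is at least $103$, contradicting Lemma 4.2.

At each test of types (T1)–(T3), the winner outbids $s$ and every other uncapped buyer by at least $1/2$. Trading with $r$ alone gives negative GFT, and adding a second trade reduces the GFT by at least $16$. So every outcome other than passing loses at least $1/2$. ∎

## 5 From a Mechanism to a Solution

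In this section we fix a simple mechanism that passes all tests, and read a weak solution from its prices.

**Lemma 5.1.** *The mechanism obeys every curtain.*

*Proof.* Consider a $Y$-curtain, and standard profiles at its node with $b_r=\omega$ and $b_Y=90$. By (T1) and Lemma 4.2, $X$ trades at a price $p\in[90,90.5]$ when $b_X=90.5$ and $b_s=90$. He persists for all $b_X\in[90.5,94]$, so the price of $s$ is $p$ at all these bids.

Fix $b_s\in\Sigma$ and $b_X\in J\cap[93,94]$. Seller $s$ persists, so exactly one buyer trades, at price $p$.

- This buyer is not a filler, since $80<p$.
- It is not $X$, who would persist at bid $91$, contradicting (T2).
- It is not any $j\in G$. Otherwise $j$ persists at price $p$ when he bids $102$ (or $104$, if $J=\{93.75\}$). At that profile the price of $s$ is at least $91$, by (T3) and the persistence of $X$ (or by the cap). This contradicts Lemma 4.2.

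So the buyer is $Y$. By IR, $p=90$, and $Y$ persists at every higher bid. ∎

In the rest of the section, profiles are standard, with $b_X=92+x$ and $b_Y=92+y$ for $(x,y)\in\square$.

**Lemma 5.2.** *For each node $\nu$ there is a function $z_\nu$ on $\square$, satisfying the bounds of $\nu$, with the following property. If $b_r=120$ and $b_s\in\Sigma(\nu)$, then exactly two buyers trade at $\nu$, and together they pay $200+z_\nu(x,y)$.*

*Proof.* First take $b_r=170$ and $b_s\in\Sigma(\nu)$. Both $X$ and $Y$ trade at $90$, so both sellers trade. The price of $s$ does not depend on her bid. By budget balance, the price $\rho\ge170$ of $r$ is therefore the same for all $b_s\in\Sigma(\nu)$.

Now lower $b_r$ to $120$. Seller $r$ persists at price $\rho$. By Lemma 4.2, $s$ also trades, at a price $P$ that does not depend on her bid. Set $z_\nu=\rho+P-200$.

Where a bound $\lambda$ applies, its curtain forces a trade at $b_s=30+\lambda$. Then $s$ trades at that bid, so $P\ge30+\lambda$ and $z_\nu\ge\lambda$. ∎

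**Lemma 5.3.** *The threshold system has a weak solution in which the label of every node $\nu$ equals $z_\nu$.*

*Proof.* Fix a pattern $\pi$, and take $b_s=\sigma_\pi$ and $b_r=120$. At an ordinary node of $\pi$, the two buyers pay at least $196$. Buyers $U$ and $V$ bid below $102$, and all other buyers bid at most $94$. So the trading buyers are $U$ and $V$.

The price of $U$ does not depend on the row, and the price of $V$ does not depend on the column. Write these prices as $100+\alpha_j$ and $100+\beta_i$, suppressing the dependence on $\pi,x,y$. At every ordinary node of $\pi$,
$$z_{(i,j)}=\alpha_j+\beta_i. \tag{1}$$

In the pattern consisting of row $0$, IR gives $\alpha_j\le0$ for all $j$, and IR at $(0,0)$ gives $\beta_0\le0$. Together with the bounds, this shows that $z$ vanishes on row $0$. The same argument applies to column $0$.

By (1) and (P2), $z$ is the same at all nonzero rows of a variable's column. Take this function as the value of the variable. By (P3), $z$ then equals the label at every ordinary node.

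In (P4), equation (1) also holds at a special corner $(i,1)$, because $U$ persists there from $(i',1)$ and $V$ persists there from $(i,2)$. Hence $z_{(i,1)}=z_{(i,2)}+z_{(i',1)}$ for every pair of rows. So the variables satisfy all equations and bounds. By Lemma 3.4, they determine functions that satisfy the system's inequalities, and $z$ equals the label at the special nodes as well.

It remains to check the condition on gates. Consider the pattern (P5) of a gate $g$ with first row $i$. At $(0,0)$ we get $\alpha_0=0$, and hence $\beta_i=\beta_{i^*}=0$. Buyer $V$ persists at price $100$ to $(i,1)$ and to $(i^*,1)$. The second buyer therefore pays $92+g(x,y)$ at $(i,1)$ and $92$ at $(i^*,1)$.

Suppose $g(x,y)>0$. The second buyer at $(i,1)$ bids above $92$, so he is $U$, $X$ or $Y$. He is not $U$, who would persist to $(i^*,1)$ at a price above $92$. If he is $Y$, then IR and persistence give (Y). If he is $X$, they give (X). ∎

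## 6 From a Solution to a Mechanism

In this section we prove the converse.

**Proposition 2.** *If the threshold system has a strong solution, then some simple mechanism passes all tests.*

We proceed in three steps. We first build a mechanism $M_0$ in which a single buyer $W$ stands for $W_1,W_2,W_3$. We then split $W$ into three buyers. Finally we add the trades required by (T3) and (T4).

### 6.1 The Mechanism $M_0$

For a bid $b\ge93$, let $\hat b=\min\{b,94\}-92$. When $b_X,b_Y\ge93$, we evaluate the strong solution and the variables of Lemma 3.4 at $(\hat b_X,\hat b_Y)$, and write $z_\nu\in[-8,1]$ for the value of the label of $\nu$.

A profile is *at node $(i,j)$* if $(b_U,b_V,b_T)=(u_i,v_j,92)$. It is *low* if $b_r\le120$ and *high* if $120<b_r\le170$. Curtains with $\omega=120$ apply to low profiles, and those with $\omega=170$ apply to high profiles. There is one exception: the $X$-curtains with $\omega=170$ are *suspended*, and do not apply, unless every filler bids exactly $80$.

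We will list finitely many *lines*. A line $\ell$ has an owner, a price $t_\ell$, and a set of profiles at which it is *present*. Its owner will trade wherever it is present. The fillers balance the budget along the lines.

**Fillers.** A *place* is a node or the symbol $\mathrm{off}$. Let $P_\nu=30+z_\nu$ and $P_{\mathrm{off}}=40$. The fillers are:

- $f_0$, with price $10$;
- $f_\kappa$ for each place $\kappa$, with price $P_\kappa$;
- $f_{\ell,\kappa}$ for each line $\ell$ and place $\kappa$, with price $P_\kappa+120-t_\ell$.

These prices depend only on $b_X$ and $b_Y$. They lie in $[10,70]$, since every $t_\ell$ will lie in $[90,101]$. A filler *accepts* if his price is defined and he bids at least that price.

A profile is *live* if $b_X,b_Y\ge93$ and all fillers accept. The *place of a profile* is $\nu$ if it is live and at node $\nu$, and is $\mathrm{off}$ otherwise.

**Grid lines.** The grid lines of a pattern $\pi$ can be present only at live low profiles with $b_s=\sigma_\pi$. Subject to this:

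- a $U$-line in column $j$ is present when $b_V=v_j$, $b_T=92$, and $b_U$ is at least its price $100+\alpha_j$;
- a $V$-line in row $i$ is present when $b_U=u_i$, $b_T=92$, and $b_V$ is at least its price $100+\beta_i$.

Patterns (P1)–(P4) have a line in each of their rows and columns. All offsets $\alpha_j,\beta_i$ are zero, with these exceptions:

- in (P2), the offset of the variable's column is the value of the variable;
- in (P3), $\beta_i=z_{(i,j)}$;
- in (P4), $\beta_i=z_{(i,2)}$ and $\alpha_1=z_{(i',1)}$.

Pattern (P5) has a $U$-line in column $0$ and $V$-lines in rows $0,i,i^*$, all with price $100$. It also has two $T$-lines with price $92$, which require $b_T\ge92$. One is present when $(b_U,b_V)=(u_{i^*},v_1)$. The other is present when $(b_U,b_V)=(u_i,v_1)$ and $g=0$.

**Gate lines.** A $y$-gate with threshold $\theta$ and pattern $\pi$ of type (P5) has a line $\ell$, owned by $Y$, with price $92+\theta(\hat b_X)$. It is present at low profiles at the gate's special node when
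$$b_s=\sigma_\pi,\quad b_X\ge93,\quad\theta(\hat b_X)>0,\quad b_Y\ge t_\ell,\quad\text{and } f_{\ell,\mathrm{off}}\text{ accepts}.$$

**Curtain lines.** A $Y$-curtain has a line owned by $Y$, with price $90$. It is present at the curtain's node when the curtain applies, $b_s\in\Sigma$, $b_X\in J$ and $b_Y>90$.

The lines of $x$-gates and $X$-curtains are symmetric. Note that gate lines and curtain lines do not require the profile to be live.

**Lemma 6.1.** *Consider a low profile with place $\kappa$. If $\kappa$ is a node and $b_s\in\Sigma(\kappa)$, then exactly two lines are present, and their prices sum to $200+z_\kappa$. Otherwise at most one line is present. If any line is present, then $b_s\le P_\kappa$.*

*Proof.* Distinct patterns use distinct bids of $s$, all below $10<P_\kappa$. Within a pattern, two lines can meet only at a live profile at one of the pattern's nodes.

At such a node, the owners can afford their prices: offsets are at most $1$, and the offset is $0$ whenever the owner bids $100$. The prices have the stated sum by their definition. At the special node of a gate, in a live profile, the gate line is present if $g>0$ and the $T$-line is present if $g=0$. Either way the sum is $192+g$.

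The curtains at a node use distinct bids $30+\lambda\in[26,31]$, so their lines meet no others. We have $30+\lambda\le P_{\mathrm{off}}$. If a curtain line is present and $\kappa$ is a node, then its bound applies at $(\hat b_X,\hat b_Y)$, so $30+\lambda\le P_\kappa$. ∎

**The rule.** There is no trade unless $b_r\le170$, $b_W\ge90$, and the following constant-price fillers accept: $f_0$, $f_{\mathrm{off}}$, and $f_{\ell,\mathrm{off}}$ for every curtain line $\ell$. Subject to this, trade occurs only in the four disjoint cases below. In each case $s$ is offered a price, and there is no trade if she bids above it.

1. *Boundary of a curtain.* The boundary of an applicable $Y$-curtain at $(i,j)$ consists of the profiles with $(b_U,b_V,b_Y)=(u_i,v_j,90)$ and
$$(b_T=92\text{ and }b_X>90)\quad\text{or}\quad(b_X=91\text{ and }b_T\ge90).$$
   Here $s$ sells at $90$ to a single buyer.
   - If $b_s\notin\Sigma$, the buyer is $X$ when $b_T=92$, and $W$ otherwise.
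   - If $b_s\in\Sigma$, the buyer is $T$ when $b_X=91$, $Y$ when $b_X\in J$, and $W$ otherwise.

   Boundaries of $X$-curtains are symmetric.

2. *Low profiles with $b_X,b_Y>90$ and place $\kappa$.* The price of $s$ is $P_\kappa$.
   - If no line is present, she sells to $f_\kappa$.
   - If one line $\ell$ is present, its owner and $f_{\ell,\kappa}$ trade at their prices, and $r$ receives $120$.
   - If two lines are present, their owners trade at their prices, and $r$ receives $170$.

3. *High profiles whose place is a node $\nu$.* The price of $s$ is $10$.
   - If $b_s\in\Sigma(\nu)$, then $X$ and $Y$ pay $90$ each and $r$ receives $170$. If the $X$-curtain is suspended, $W$ replaces $X$.
   - Otherwise $s$ sells to $f_0$.

4. *High profiles with $b_X,b_Y>90$ and place $\mathrm{off}$.* Here $s$ sells at $90$ to the owner of the curtain line that is present, or to $W$ if there is none.

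In case 4, two curtain lines cannot both be present. That would require a profile at a node with $b_X,b_Y\ge93$ and all fillers bidding $80$, and such a profile is live.

**Lemma 6.2.** *$M_0$ is simple.*

*Proof.* Items and money balance in every case, by Lemma 6.1 and the definition of the fillers' prices. We check Proposition 1 for each agent.

*Seller $s$* is offered a price that does not depend on her bid.

*Seller $r$.* Fix the other bids. If the place is a node $\nu$ and $b_s\in\Sigma(\nu)$, she trades at $170$ exactly when $b_r\le170$, provided $b_W\ge90$. Otherwise she either never trades, or trades at $120$ exactly when $b_r\le120$.

*Buyer $W$* always has price $90$, trades only if $b_W\ge90$, and affects the outcome in no other way.

*A filler* trades only if he accepts. Among accepting bids, his bid affects only suspension. Suspension never changes whether a filler trades.

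*Buyers $U,V,T,X,Y$.* Their bids play no part in the initial conditions of the rule. When those conditions hold, each of them trades exactly when one of his lines is present or case 1 selects him.

Fix the other bids. At most one of the buyer's lines can be present as his bid varies. Its presence depends on his bid only through comparison with its price, and that price is independent of his bid. Here we use that liveness does not depend on $b_U,b_V,b_T$, and that the lines of $X$ and $Y$ do not refer to liveness.

On the boundary of a $Y$-curtain, the trade of $Y$ is the endpoint $b_Y=90$ of his curtain line. The trades of $X$ form half-lines $b_X>90$, and those of $T$ form half-lines $b_T\ge90$. All are at price $90$, and neither $X$ nor $T$ has any other trade when $b_Y=90$. The case of an $X$-curtain is symmetric. ∎

### 6.2 Splitting $W$

The tests (T3) and (T4) need a different price when some $W_h$ raises his bid. A single buyer $W$ leaves no room for this, so we replace him by three.

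Say that $W_h$ is in state $0$ if he bids $90$, and in state $1$ if he bids more. Below, $M_0$ is always evaluated with $b_W=90$. Define $M_1$ as follows.

- In states $000$ and $111$, run $M_0$. The trades of $W$ go to $W_1$ in state $000$ and to $W_3$ in state $111$.
- In states $100$ and $110$, there is no trade unless $W$ would trade in $M_0$ for *some* bid of $s$. If he would, $s$ sells at $90$ whenever $b_s\le90$. If $W$ trades in $M_0$ at the actual bid of $s$, the buyer is $W_1$ in state $100$ and $W_3$ in state $110$. Otherwise the buyer is $W_2$.
- In all other states, or if some $W_h$ bids below $90$, there is no trade.

**Lemma 6.3.** *$M_1$ is simple and passes (T1) and (T2).*

*Proof.* In $M_0$, buyer $W$ trades only when $b_s\le90$. Fix all bids except those of $W_1,W_2,W_3$. Then $W_1$ trades either exactly in the states $\{000,100\}$ or never. The same holds for $W_2$ with $\{100,110\}$, and for $W_3$ with $\{110,111\}$. In each case the critical value is $90$.

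Every other agent faces $M_0$, a posted price, or no trade. Balance is clear. The tests (T1) and (T2) are in state $000$, and are passed by case 1 of the rule. ∎

### 6.3 Proof of Proposition 2

For each remaining test, take a posted-price mechanism between its winner and $s$, active only when all other agents bid exactly as in the test. The price is $\theta$ for (T3) and $103$ for a cap. By Lemma 2.1, it suffices to make these mechanisms and $M_1$ trade on disjoint sets.

Wherever a cap's mechanism trades, its winner is the only member of $G$ bidding at least $103$. Wherever a (T3) mechanism trades, there is no such member. So a cap's mechanism meets no other added mechanism, apart from identical copies, which we discard. Two (T3) mechanisms can meet only if they have the same winner and the same other bids. In that case we keep only the one with the lower price, which passes both tests.

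Now consider an added trade that comes from a $Y$-curtain. It has $b_Y=90$, and some member of $G$ bids at least $102$. When $b_Y=90$, $M_1$ can trade only if the corresponding profile of $M_0$ is on the boundary of a $Y$-curtain.

- If $U$ or $V$ bids at least $102$, the profile is on no boundary. This covers all caps that come from (T2).
- Otherwise, if $T$ bids at least $102$, the profile is on no boundary, because $b_X\ne91$.
- In the remaining case only one $W_h$ has been raised, and $b_X\in J$. The state is $100$, $010$ or $001$. On the boundary of this curtain, $W$ never trades when $b_X\in J$. So $M_1$ does not trade in any of these states.

The argument for $X$-curtains is symmetric. ∎

## 7 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Apply the construction to the first program of Lemma 3.1 and an input $k$. The numbers of agents and tests, and the weights, do not depend on $k$.

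If there is a run, then Lemma 3.3 and Proposition 2 give a simple mechanism that passes all tests, so $\mathrm{OPT}(\mathcal D)=\tau$. If there is no run, then by Lemmas 3.3 and 5.3 every simple mechanism fails a test. By Lemma 4.3, $\mathrm{OPT}(\mathcal D)\le\tau-1/(2\Lambda)$. Dividing all values by $1000$ gives the theorem with $c=1/(2000\Lambda)$.

In a larger market, treat the extra buyers as unused fillers and give the extra sellers the value $1000$ before scaling. The mechanism of Section 6 ignores them. The arguments about the tests and nodes use only profiles at which buyers bid at most $104$. No extra seller trades at such a profile, since $104(h+2)<1000h$ for every $h\ge1$. ∎

*Proof of Theorem 2.* Apply the construction to the second program of Lemma 3.1, adjusting $n_0,K,c$ to cover both programs. There is a run, so $\mathrm{OPT}(\mathcal D)=\tau$. A simple mechanism with GFT above $\tau-c$ passes all tests, and therefore yields a weak solution and a run.

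In the proof of Lemma 3.3, the choice at an even time $n$ is $1$ exactly when $g_3(x_n,x_{n+1})>0$. Consider the standard profile for this point at the special node of $g_3$, with $b_r=120$ and $b_s$ given by its pattern (P5). All its bids are rational and computable from $n$.

If $g_3>0$ there, then $Y$ trades, by the proof of Lemma 5.3 and because (S1) excludes (X). Conversely, if $Y$ trades, persistence gives $g_3(x_n,x_{n+1})=g_3(x_n,2)=2C\ge1$. Odd times are symmetric.

So each choice can be read from the allocation at one rational profile. A computable allocation rule would give a computable run, and there is none. ∎

## 8 Computing Optimal Mechanisms under Other Budget Constraints

In this section we prove Theorem 3. Let $S$ consist of $0$ and all values that appear in the support. For each part, we find a finite, effectively listable family of mechanisms that realizes every attainable allocation on $S^N$.

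*Proof of Theorem 3, part 1.* Two profiles have the same *type* if an increasing bijection of $\mathbb R_{\ge0}$ that fixes $S$ pointwise maps one to the other. There are finitely many types, and hence finitely many allocation rules that depend only on the type.

If such a rule is monotone, each critical value is an element of $S$, another agent's bid, or $\infty$, and the type determines which. Monotonicity and pairwise balance can therefore be checked by a finite computation. It remains to show that every pairwise balanced $M$ agrees on $S^N$ with a pairwise balanced mechanism of this form.

We use the product Ramsey theorem [GRS90]. It states that, given subset sizes, a number of colors and a target size, every coloring of tuples of subsets of sufficiently large sets is constant on some choice of subsets of the target size. Apply it to the intervals of $\mathbb R_{\ge0}\setminus S$, once for each type, coloring profiles by their set of traders. This gives a set $H\supset S$, with $3N+2$ points in each interval, such that on $H^N$ the traders of $M$ depend only on the type.

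Extend this rule by type to all profiles. It is monotone, because any $N+1$ numbers can be moved into $H$ by one of our bijections. Charge critical values.

Every type has a representative in $H^N$ with at least two points of $H$ between any two consecutive numbers among $S$ and the bids, and at least two above the largest. At this representative, take a buyer and a seller whom $M$ matches at price $p$. Let $t$ and $t'$ be their new critical values.

No point of $H$ lies strictly between $p$ and $t$, since the two rules agree on $H^N$. The same holds for $t'$. If $t\ne t'$, then two points of $H$ lie strictly between them. One of these differs from $p$, so it lies strictly between $p$ and one of $t,t'$. This is a contradiction. Hence $t=t'$, and the new mechanism is pairwise balanced. ∎

*Proof of Theorem 3, part 2.* We use the usual rounding argument. Given a mechanism $M$, round buyers' bids down to $S$ and sellers' bids up to $S$. Send sellers' bids above $\max S$ to $N\max S+1$, where they cannot trade. Apply the allocation rule of $M$ to the rounded bids, and charge critical values.

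The new rule is monotone and agrees with $M$ on $S^N$. Compared with $M$ at the rounded profile, buyers pay no less and sellers receive no more, so there is no deficit. There are finitely many rounded rules, and each can be checked on the finitely many rounded profiles. ∎

## A Missing Proof From Section 3

*Proof of Lemma 3.4.* Add an unknown that two inequalities force to equal $1$. Write each inequality as $\sum_ha_h\phi_h\ge\gamma$, where the $\phi_h$ are the unknowns, the $a_h$ are integers and $\gamma$ is rational. Choose a positive integer $L$ such that $\delta=1/(2L)$ satisfies $\delta\,(2\sum_h|a_h|+|\gamma|)\le1$ for every inequality.

Introduce a variable for each $\delta\phi_h$. Introduce a zero variable by the equation $o+o=o$, and variables for the $-\delta\phi_h$ by equations of the form $\xi+\eta=o$.

For each inequality, start from $o$ and add one term $\pm\delta\phi_h$ at a time, using a new variable for each partial sum. Give the last variable the bound $\delta\gamma$ on the region where the inequality is required.

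Obtain $\xi_*$ by adding $8L$ copies of $-\delta$ to $o$. Obtain $\xi_g$ by adding $L$ copies of $\delta g$ to $\xi_*$. Give the global bound $-4$ to every variable that does not yet have a global bound.

The equations force each variable to have its stated meaning, and the bounds then imply the original inequalities. In a strong solution all unknowns lie in $[0,2]$. So the partial sums for the inequalities lie in $[-1,1]$, and those for $\xi_*$ and $\xi_g$ lie in $[-4,0]$. A variable with a local bound has global bound $-4$ and local bound in $[-1,1]$.

The input $k$ appears only in the inequalities $A_1\ge2^{-k}$ and $-A_1\ge-2^{-k}$ of (S5). Their constants have absolute value at most $1$, so $L$ can be chosen independently of $k$. ∎
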